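\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\def\s{\sigma}
\def\a{\alpha}
\def\b{\beta}
\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\newcommand{\mv}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Storage Capacity of Hopfield-Type Boltzmann Machines with Arbitrary Sub-Gaussian Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Restricted Boltzmann Machine with random weights is an associative memory, whose capacity depends on the law of the patterns and on the priors of the units. For every standardised sub-Gaussian pattern distribution we find the exact threshold load below which some choice of priors and temperature gives a retrieval state, understood as a well of the free energy. The optimisation runs over all visible priors with lighter than Gaussian tails, and over a class of hidden priors containing the Gaussian, spherical and softened Boolean ones. The threshold is an explicit variational problem for one monotone function of one variable. The upper bound needs no assumption of replica symmetry, and the matching lower bound comes from explicit graded units. It follows that, among these pattern laws, the Gaussian is the only one that no such machine retrieves at high load. For Boolean patterns the threshold exceeds the Amit--Gutfreund--Sompolinsky value, but by less than half a percent. For two-valued patterns of small activity $\pi$ it is asymptotic to $1/(2\pi|\ln\pi|)$.
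\end{abstract}

\maketitle

\section{Introduction}

How much a neural network can remember depends on the neurons it is made of. Hopfield considered both two-state and graded neurons \cite{hop,hop2}. After Amit, Gutfreund and Sompolinsky (AGS) had obtained the capacity $0.138$ for the former \cite{ags}, their calculation was repeated for many other response functions and pattern statistics \cite{tf,treves,kbh,sf}. The same freedom appears in machine learning, because a Hopfield network is the visible marginal of a Restricted Boltzmann Machine (RBM) \cite{equiv}. The patterns become the weights, and the choice of a neuron becomes the choice of a prior.

Barra, Genovese, Sollich and Tantari \cite{bgst} took the priors and the pattern distribution as the variables of the phase diagram. They let each of them range from Boolean to Gaussian and solved the replica symmetric (RS) equations. In their family, retrieval at high load survives a Gaussian softening of the patterns, disappears for Gaussian patterns, and is most efficient in the standard Hopfield model.

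These findings concern one family of priors and rest on an ansatz which fails at low temperature. They raise a general question. \emph{Given the law of the patterns, what is the largest load that any choice of units can sustain, and which units should one choose?} We answer it with a formula and prove both of the bounds involved, for the class of machines described next.

\subsection{Boltzmann Machines and their Retrieval States}

There are $N$ visible units $\s_i$ and $p$ hidden units $\tau_\mu$, and $p/N\to\a\in(0,\infty)$. (The load of \cite{bgst} is $\a/(1+\a)$.) The pattern entries $\xi_i^\mu$ are independent copies of a variable $\xi$ with
\begin{equation}\label{eq:xi}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E e^{t\xi}\le e^{v_\xi t^2/2}\quad(t\in\R)
\end{equation}
for some $v_\xi<\infty$. At inverse temperature $\b\in(0,\infty)$ the Gibbs measure is
\begin{equation}\label{eq:gibbs}
\G(d\s,d\tau)\propto\exp\Big(\sqrt{\frac\b N}\sum_{i,\mu}\xi_i^\mu\s_i\tau_\mu\Big)P^{\otimes N}(d\s)\,\nu_N(d\tau).
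\end{equation}
We call the machine \emph{of Hopfield type} if \eqref{eq:gibbs} is normalisable and the following conditions hold.
\begin{itemize}
\item[(V)] $P$ is a fixed probability measure with $\int e^{t\s^2}dP<\infty$ for all $t$.
\item[(H)] $\nu_N(d\tau)\propto\prod_\mu e^{\omega(\tau_\mu)}\,\nu^0_N(d\tau)$, where $\nu^0_N$ is any rotationally invariant probability measure on $\R^p$ and $\omega$ is a fixed convex $C^1$ function with bounded derivative.
\end{itemize}
Condition (V) admits every bounded neuron, discrete or graded, symmetric or not. Condition (H) admits standard Gaussian hidden units, for which the visible marginal is the network with Hebbian couplings $N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$. Following \cite{bgst}, let $\mathcal D(\Omega)$ be the law of $\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon$, where $g$ is standard Gaussian and $\epsilon$ is an independent random sign. Then (H) also admits all hidden priors $\mathcal D(\Omega)$ with $\Omega>0$, with or without a spherical constraint: take $\omega(\tau)=\ln\cosh(\sqrt{1-\Omega}\,\tau/\Omega)$.

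Put $w=\tau/\sqrt{\b N}$. The order parameters for the first pattern are
\[
\theta=\Big(m,\ w_1,\ |w|,\ \max_{\mu\ge2}|w_\mu|\Big)\in\R^4,\qquad m=\frac1N\sum_i\xi_i^1\s_i .
\]
For Gaussian hidden units, $w_\mu$ is the Mattis magnetisation of pattern $\mu$ plus a noise of variance $1/(\b N)$.

\begin{definition}
Let $\e>0$ and let $O\subset\R^4$ be compact and disjoint from $\{m=0\}$. For given patterns, $O$ is a \emph{retrieval $\e$-well} if
\begin{equation}\label{eq:well}
\G(\theta\in O)\ge e^{-N/\e},\qquad \G\big(0<\dist(\theta,O)\le\e\big)\le e^{-\e N}\,\G(\theta\in O).
\end{equation}
\end{definition}

Thus a well is a magnetised region surrounded by an extensive free energy barrier. It may be metastable, as the AGS retrieval states are near capacity. The last coordinate of $\theta$ allows one to exclude mixtures of patterns, but $O$ need not do so. An $\e$-well is also an $\e'$-well for every $\e'<\e$.

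\subsection{Capacity Formula and Main Results}

Throughout, $z$ is a standard Gaussian variable independent of $\xi$. Define $\a^*=\a^*(\xi)$ by
\begin{equation}\label{eq:astar}
\sqrt{\a^*}=\sup_{s>0}\ \sup_{f\text{ non-decreasing}}\ \frac{\E\big[(s\xi-z)f(\xi+sz)\big]}{\sqrt{\E f(\xi+sz)^2}},
\end{equation}
where the denominator is required to be positive and finite. The inner supremum is the $L^2$ norm of the projection of $y\mapsto\E[s\xi-z\mid\xi+sz=y]$ on the cone of non-decreasing functions.

\begin{theorem}\label{th:main}
Let $\xi$ satisfy \eqref{eq:xi}.
\begin{itemize}
\item[(i)] Let $\a>\a^*$. For every machine of Hopfield type, every $\b$, every $O$ and every $\e$, the probability that $O$ is a retrieval $\e$-well tends to $0$.
\item[(ii)] Let $0<\a<\a^*$. There are a compactly supported $P$, an inverse temperature $\b$, a hidden prior uniform on a sphere, a set $O$ and constants $\e,c>0$ such that, for large $N$, $O$ is a retrieval $\e$-well with probability at least $1-e^{-cN}$.
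\item[(iii)] If $\xi\sim\mathcal D(\Omega)$ with $\Omega\in[0,1)$, then \textup{(ii)} also holds with standard Gaussian hidden units.
\end{itemize}
\end{theorem}

By a union bound, the machines in (ii) and (iii) have wells for all $p$ patterns at once, with probability tending to one. The next result describes how the threshold depends on the patterns. Let $\varphi$ be the standard Gaussian density, and recall the zero temperature RS capacity of the Hopfield model \cite{ags,af}:
\begin{equation}\label{eq:ags}
\a_{\rm AGS}=\max_{x>0}A(x)^2=0.137905\ldots,\qquad A(x)=\frac{\operatorname{erf}(x/\sqrt2)}{x}-2\varphi(x).
\end{equation}

\begin{theorem}\label{th:prop}
Let $\xi$ satisfy \eqref{eq:xi}.
\begin{itemize}
\item[(a)] One has $\a^*\le v_\xi$, and $\a^*=0$ if and only if $\xi$ is Gaussian.
\item[(b)] For $\xi\sim\mathcal D(\Omega)$, the threshold $\a^*$ is strictly decreasing in $\Omega\in[0,1]$.
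\item[(c)] For $\xi=\pm1$, one has $\a_{\rm AGS}<\a^*<0.1385$.
\item[(d)] If $\xi$ is a standardised Bernoulli variable of parameter $\pi$, then $\a^*\sim1/(2\pi|\ln\pi|)$ as $\pi\to0$.
\end{itemize}
\end{theorem}

\subsection{Summary and Further Comments}

The two theorems put the observations of \cite{bgst} in a general form. Within our class, every departure of the patterns from Gaussianity can be turned into retrieval at high load by suitable units, while no units retrieve Gaussian patterns. This recalls the identifiability theorem of independent component analysis \cite{comon}. For Boolean patterns, the AGS value turns out to be nearly a ceiling for the whole class. Part (d) gives the scaling predicted by Tsodyks and Feigel'man for threshold neurons \cite{tf}, and shows that no other unit in the class improves its constant.

For a given response function $f$, the ratio in \eqref{eq:astar} comes out of the usual signal-to-noise analysis. At an RS retrieval solution it equals $\sqrt\a$, with $s$ the noise-to-signal ratio of the local field; see \cite{treves,kbh,sf}. The content of Theorem \ref{th:main} is that replica symmetry breaking (RSB) can never beat the best value of this ratio, and that every smaller load is sustained by an actual machine. Response functions were optimised for a different criterion, the performance after two steps of a dynamics, in \cite{mr}.

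Earlier rigorous work treats one model at a time. Retrieval in the standard Hopfield model at small load is proved in \cite{newman,bg,tala,fst}, and \cite{sto2} approaches its capacity by random duality. Genovese \cite{gen} relates retrieval of Boolean patterns to the tail of the hidden prior, without sharp constants. The closest recent work is the Parisi formula for the standard Hopfield model by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{abchim}. See also \cite{bd} for the existence of the limit, \cite{ccm} for Gaussian patterns and \cite{chi} for general spins with Gaussian couplings. A numerical solution of that formula gives the estimate $0.138198$ for Boolean neurons \cite{af}, which is consistent with Theorem \ref{th:prop}(c). We do not use a Parisi formula, and we never compute the free energy.

In Section \ref{sec:red} we replace all but finitely many patterns by Gaussian ones. The idea is that of \cite{abchim,bd}, and we prove the constrained version that we need. Section \ref{sec:upper} proves Theorem \ref{th:main}(i). Its main point is that RS-like relations hold, as inequalities, for the common centre of all the pure states, however these are organised. We build this centre by averaging over weak random fields. The construction is in the spirit of the perturbations of \cite{gg}, the pinning lemma of \cite{pin} and the weak chaos estimates of \cite{cp}. Section \ref{sec:lower} constructs the machines of (ii) and (iii). There we combine a Gaussian comparison, used for Hopfield ground states in \cite{sto1}, with Bolthausen's iteration \cite{bolt,bm}. Theorem \ref{th:prop} is proved in Section \ref{sec:patterns}. Two computations are left to the appendices.

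Constants $C,c>0$ do not depend on $N$, and w.h.p.\ means with probability tending to one. We use freely that the pattern matrix has operator norm at most $C\sqrt N$, and that $|\xi^1|\le2\sqrt N$, outside an event of probability $Ce^{-cN}$ \cite{ver}.

\section{Reduction to Gaussian noise}\label{sec:red}

In terms of $w$, the exponent in \eqref{eq:gibbs} is $\b\sum\xi_i^\mu\s_iw_\mu$. Rescaling $\s$ and the argument of $\omega$, we take $\b=1$ in this section and the next. This maps wells to wells, with a different $\e$.

Let $\Pi$ be a finite non-zero measure on $[-L,L]^N\times\{|w|\le R\}$. Let $V(m,w)$ be $K$-Lipschitz in $m$, with $V(0,\cdot)$ bounded. Set
\[
Z(\Pi,V)=\int\exp\Big(\sum_{i,\mu}\xi_i^\mu\s_iw_\mu-NV(m,w)\Big)d\Pi .
\]
For $1\le k\le p$, let $Z_k$ be the same integral with the patterns $\mu>k$ replaced by independent standard Gaussian ones. Thus $Z_p=Z$. The following estimates are proved in Appendix \ref{app:A}.

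\begin{lemma}\label{lem:basic}
There are $c,C_0>0$, depending only on $L,R,K$ and the law of $\xi$, such that
\begin{gather}
\mathbb P\big(|\ln Z_k-\E\ln Z_k|\ge Nt\big)\le2e^{-cN\min(t,t^2)},\label{eq:conc}\\
\E\ln Z_k(e^{-C_0NT}\Pi,V)\le\E\ln Z(\Pi,V)\le\E\ln Z_k(e^{C_0NT}\Pi,V),\qquad T=\sum_{\mu>k}|w_\mu|^3.\label{eq:lind}
\end{gather}
For $V=0$ the same holds conditionally on $\xi^1$, and then $\Pi$ may depend on $\xi^1$.
\end{lemma}

Let $\theta_k$ be $\theta$ with its last coordinate replaced by $\max_{2\le\mu\le k}|w_\mu|$.

\begin{lemma}\label{lem:red}
Let $\Pi$ be the prior of a machine of Hopfield type, restricted to $[-L,L]^N\times\{|w|\le R\}$ and assumed non-zero. Let $V$ be a Lipschitz function on $\R^4$. Then, for $k\ge2$,
\[
\limsup_{N\to\infty}\frac1N\big|\E\ln Z(\Pi,V(\theta))-\E\ln Z_k(\Pi,V(\theta_k))\big|\le\frac C{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $\varkappa=R/\sqrt{k-1}$, and let $\Pi'$ be the restriction of $\Pi$ to $\{\max_{\mu>k}|w_\mu|\le\varkappa\}$. At most $k-1$ coordinates of $w$ exceed $\varkappa$ in modulus. Hence $Z(\Pi,V(\theta))$ is at least $Z(\Pi',V(\theta))$, and at most a sum of $p^k$ variables with the same law as the latter. By \eqref{eq:conc}, the two expected logarithms differ by $o(N)$.

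On the support of $\Pi'$ we have $|\theta-\theta_k|\le\varkappa$ and $T\le\varkappa R^2$. By \eqref{eq:lind}, passing to $Z_k(\Pi',V(\theta_k))$ costs at most $C\varkappa N$.

It remains to compare $Z_k(\Pi',V(\theta_k))$ with $Z_k(\Pi,V(\theta_k))$. Fix $M\ge k$. By the first argument, applied to the Gaussian patterns, imposing on $\Pi$ that $|w_\mu|\le\varkappa$ for $\mu>k+M$ costs $o(N)$. Deleting the factors $e^{\omega(\sqrt Nw_\mu)}$ for $k<\mu\le k+M$ costs $O(\sqrt N)$. After this, the block $(w_{k+1},\dots,w_{k+M})$ has a rotationally invariant law under the averaged Gibbs measure. For $M$ large, all its entries are therefore at most $\varkappa$ in modulus with averaged probability at least $1/2$. With probability at least $1/3$, this event then has Gibbs weight at least $1/4$. By \eqref{eq:conc}, imposing it costs $o(N)$. Restoring the deleted factors finishes the proof.
\end{proof}

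\section{Transition to retrieval I: above the threshold}\label{sec:upper}

Suppose that, along a subsequence, $O$ is a retrieval $\e$-well with probability bounded away from zero. We show that $\a\le\a^*$. We may assume $\e<\dist(O,\{m=0\})$, and we pass to further subsequences without comment.

\subsection{Confinement to the well}\label{ss:conf}

With $d=\dist(\cdot,O)$, define two penalties on $\R^4$:
\begin{equation}\label{eq:V}
V=K(d-\e/2)_+,\qquad V'=V+(\e-4d)_+,\qquad K=2+2/\e^2 .
\end{equation}
Restrict the prior to $|w|\le R$, where $R$ is so large that this holds whenever $d(\theta)\le\e$. Splitting into the regions $d=0$, $0<d\le\e$ and $d>\e$, we get from \eqref{eq:well}
\begin{equation}\label{eq:VV}
Z(V'(\theta))\le3e^{-\e N}Z(V(\theta)).
\end{equation}

Next we restrict the spins to $[-L,L]$. This decreases the left side of \eqref{eq:VV}. On the right side, the exponent is Lipschitz in $\s_i$ with constant $h_i=|\sum_\mu\xi_i^\mu w_\mu|+K|\xi_i^1|$. Choose $L_0$ with $P([-L_0,L_0])\ge1/2$, and let $\delta>0$. For fixed $w$, restricting $\s_i$ loses a factor of at most
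\[
1+2\int_{|\s|>L}e^{h_i(|\s|+L_0)}dP\le1+\delta e^{\delta h_i^2}\le e^{\delta(1+h_i^2)},
\]
by (V), once $L\ge L(\delta)$. W.h.p.\ $\sum_ih_i^2\le CN$ for all $|w|\le R$. So for $L$ large the total loss is at most $e^{\e N/10}$.

By \eqref{eq:conc} and Lemma \ref{lem:red}, we can now fix $k$ such that, for large $N$,
\[
\E\ln Z_k(V'(\theta_k))\le\E\ln Z_k(V(\theta_k))-\e N/2 .
\]
Note that $V'=V$ on $\{d\ge\e/4\}$. By \eqref{eq:conc}, the Gibbs measure of $Z_k(V(\theta_k))$ therefore gives the set $\{d(\theta_k)\ge\e/4\}$ mass at most $e^{-\e N/4}$, outside an event of probability $Ce^{-cN}$. We work with this system from now on. It lives where the penalty vanishes, and this is the only use that we make of the barrier.

\subsection{The centre of the states}

Write $n=p-k$ and $u=(w_\mu)_{\mu>k}$, and let $G$ be the $N\times n$ matrix of Gaussian patterns. The vector $X=(\s/\sqrt N,u)$ has bounded norm. Put $c_*=N^{1/3}$ and $c_j=c_*J^{J+1-j}$ for $1\le j\le J$, where $J\to\infty$ so slowly that $c_1\le N^{2/5}$. We add to the exponent the perturbation
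\begin{equation}\label{eq:pert}
\sum_{j=1}^Jc_j\,\eta_j\cdot X+x_1c_*\frac{\eta'\cdot\s}{\sqrt N}+x_2c_*\,\eta''\cdot u+x_3c_*^2\,m+x_4c_*^2\,w_1 .
\end{equation}
Here $\eta_j,\eta',\eta''$ are independent standard Gaussian vectors and $x\in[0,3]^4$. Let $\mv\cdot$ be the resulting Gibbs average, with variance $\Var$, covariance $\Cov$ and replicas $(\s^\ell,w^\ell)$. Outside an event of probability $Ce^{-cN}$, the perturbation is uniformly $o(N)$. Hence
\begin{equation}\label{eq:confined}
\E\mv{\mathbf 1\{d(\theta_k)\ge\e/4\}}\le Ce^{-cN}.
\end{equation}
All the observables below have polynomially bounded moments, so exponentially rare events can be discarded.

We shall use one consequence of convexity twice. Tilt a random Gibbs measure by $e^{t\mathcal O}$, and let $\Phi(t)$ be the logarithm of the partition function. Let $\bar\Phi(t)$ be a conditional expectation of $\Phi(t)$, and suppose that $\E|\Phi-\bar\Phi|\le\Delta_0$ at the points $0$ and $\pm t$, where $t>0$. Then
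\begin{equation}\label{eq:convex}
\E\mv{|\mathcal O-\bar\Phi'(0)|}\le\E\big[\bar\Phi'(t)-\bar\Phi'(-t)\big]+\frac{2+4\Delta_0}t .
\end{equation}
Indeed, $y_+\le e^y$ gives $\mv{(t\mathcal O-\Phi(t)+\Phi(0))_+}\le1$, while $\bar\Phi(t)-\bar\Phi(0)\le t\bar\Phi'(t)$. This bounds the positive part, and the negative part is symmetric.

First take for $\mathcal O$ the coefficient of $x_l$ in \eqref{eq:pert}, and $\bar\Phi=\E\Phi$. By \eqref{eq:conc} and the Gaussian Poincar\'e inequality, $\Delta_0\le C\sqrt N$. Also $|\E\mv{\mathcal O}|\le Cc_*^2$, using Gaussian integration by parts for $l=1,2$. We choose $t=N^{-1/12}$ and integrate \eqref{eq:convex} over $x\in[1,2]^4$. The result is $O(N^{7/12})=o(c_*^2)$. So we can fix $x=x(N)\in[1,2]^4$ such that, in $L^1(\E\mv\cdot)$,
\begin{equation}\label{eq:lim}
m\to m_\infty,\qquad w_1\to a,\qquad\frac{\eta'\cdot\s}{x_1c_*\sqrt N}\to\chi_\s,\qquad\frac{\eta''\cdot u}{x_2c_*}\to\chi_\tau,
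\end{equation}
with deterministic limits. By \eqref{eq:confined}, $m_\infty\ne0$.

Let $\F_j$, $0\le j\le J$, be generated by all the patterns, including $G$, and by $\eta_1,\dots,\eta_j$.

\begin{lemma}\label{lem:centre}
For each $N$ one can choose $\F$ among $\F_0,\dots,\F_{J-1}$ so that $\bar X=\E[\mv X\mid\F]$ satisfies
\begin{equation}\label{eq:centre}
\E\mv{|v\cdot(X-\bar X)|}\le CJ^{-1/2}
\end{equation}
for every $\F$-measurable $v$ with $|v|\le1$. Moreover, if $X$ and $X'$ are conditionally independent copies given $\F$, then $(X-\bar X)\cdot(X'-\bar X)\to0$ in $L^2$. The same holds for their visible parts.
\end{lemma}

\begin{proof}
The sequence $X_j=\E[\mv X\mid\F_j]$ is a bounded martingale. Hence $\E|X_j-X_{j-1}|^2\le C/J$ for some $j$, and we take $\F=\F_{j-1}$.

Apply \eqref{eq:convex} with $\mathcal O=v\cdot X$, $\bar\Phi=\E[\Phi\mid\F_j]$ and $t=c_j/\sqrt J$. The fields not contained in $\F_j$ have total amplitude at most $Cc_j/J$, so $\Delta_0\le Cc_j/J$ by the Poincar\'e inequality. Tilting by $\pm t\mathcal O$ is the same as shifting $\eta_j$ by $\pm v/\sqrt J$. Given $\F$, this changes the law of $\eta_j$ by at most $J^{-1/2}$ in total variation. Since $\bar\Phi'$ is bounded, $\E[\bar\Phi'(t)-\bar\Phi'(-t)]\le CJ^{-1/2}$. Thus $\E\mv{|v\cdot(X-X_j)|}\le CJ^{-1/2}$, and \eqref{eq:centre} follows from the choice of $j$.

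Let $\Sigma$ be the conditional covariance of $X$, or of its visible part, given $\F$. Taking for $v$ a top eigenvector shows that $\E\|\Sigma\|\to0$. The second moment in the last assertion is $\E\tr\Sigma^2\le C\,\E\|\Sigma\|$.
\end{proof}

Write $\bar X=(\bar\s/\sqrt N,\bar u)$ and define $q,s\ge0$ by
\[
q=\lim\frac1N\E|\bar\s|^2,\qquad s^2=\lim\E|\bar u|^2 .
\]
In Parisi's picture $q$ would be the smallest overlap, but we do not need this interpretation. Since $m_\infty=\lim\E\,\xi^1\cdot\bar\s/N$, we have $q\ge m_\infty^2>0$. Conditioning \eqref{eq:lim} on $\F$ and integrating by parts in $\eta'$ and $\eta''$ gives, in $L^1$,
\begin{equation}\label{eq:susc}
\E\Big[\frac1N\sum_i\Var(\s_i)\,\Big|\,\F\Big]\to\chi_\s,\qquad\E\Big[\sum_\mu\Var(u_\mu)\,\Big|\,\F\Big]\to\chi_\tau .
\end{equation}

\subsection{Self-consistency inequalities}

\begin{proposition}\label{prop:three}
We have $a\ne0$, and $D=m_\infty/a-\chi_\s$ satisfies
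\begin{align}
Ds^2&\le s\sqrt{\a^*q},\label{eq:I}\\
q\chi_\tau&\le s\sqrt{\a q},\label{eq:II}\\
D\chi_\tau&\ge\a.\label{eq:III}
\end{align}
\end{proposition}

This proves Theorem \ref{th:main}(i). Indeed, $\chi_\tau\ge0$, so \eqref{eq:III} gives $D,\chi_\tau>0$, and then \eqref{eq:II} gives $s>0$. Multiplying \eqref{eq:I} and \eqref{eq:II}, we obtain $\a\le D\chi_\tau\le\sqrt{\a\a^*}$.

\begin{proof}[Proof of $a\neq0$ and of \eqref{eq:I}]
Fix a site $i$. Let $\mv\cdot_0$ be the Gibbs average with the $i$-th row $(\xi_i^1,\dots,\xi_i^k,G_i)$ set to zero. Then $\mv\cdot=\mv{\,\cdot\,e^\Delta}_0/\mv{e^\Delta}_0$, where
\[
\Delta=\s_i\Big(\sum_{\mu\le k}\xi_i^\mu w_\mu+G_i\cdot u\Big)+\Delta'
\]
and $\Delta'$ is the change in $-NV(\theta_k)+x_3c_*^2m$. We have $|\Delta'|\le C|\xi_i^1|$, and $\Delta'\to0$ in $\E\mv\cdot$-probability by \eqref{eq:confined}. The row is independent of $\mv\cdot_0$, so $\E\mv{e^{t|\Delta|}}_0$ is bounded for each $t$. By Jensen's inequality, the density $e^\Delta/\mv{e^\Delta}_0$ and its inverse have bounded moments. Hence convergence in probability is the same under $\E\mv\cdot$ and $\E\mv\cdot_0$.

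Let $\hat u=\E[\mv u_0\mid\F]$, which does not depend on the $i$-th row. By \eqref{eq:centre}, $(\hat u-\bar u)\cdot(u-\bar u)\to0$ in probability. Taking its mean under $\E\mv\cdot_0$ gives $\E|\hat u-\bar u|^2\to0$.

Put $S=|\hat u|$ and $v=\hat u/S$, with $v$ a fixed unit vector if $S=0$. Decompose $G_i=zv+G_i^\perp$, where $z=G_i\cdot v$. By \eqref{eq:centre} again, $v\cdot u-S\to0$ in probability. Together with \eqref{eq:lim}, this gives $\Delta-\s_i(Y+\Lambda)\to0$ in probability, where
\[
Y=a\xi_i^1+Sz,\qquad\Lambda=\sum_{2\le\mu\le k}\xi_i^\mu w_\mu+G_i^\perp\cdot u .
\]
The random function
\[
y\longmapsto\frac{\mv{\s_ie^{\s_i(y+\Lambda)}}_0}{\mv{e^{\s_i(y+\Lambda)}}_0}
\]
is bounded by $L$. Its derivative is a variance, so it lies in $[0,L^2]$. Let $f$ be the average of this function over the fields not contained in $\F$. Then $f$ is non-decreasing, and $(f,S)$ is independent of the pair $(\xi_i^1,z)$, which has the same law as in \eqref{eq:astar}. The variable $\s_i(Y+\Lambda)$ also has bounded exponential moments under $\E\mv\cdot_0$, and $Y$ is $\F$-measurable. Therefore, in $L^2$,
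\begin{equation}\label{eq:cav}
\bar\s_i-f(Y)\to0,\qquad\E[\Var(\s_i)\mid\F]-f'(Y)\to0 .
\end{equation}

By symmetry between sites, $m_\infty=\lim\E\,\xi_i^1f(Y)$. This would vanish if $a=0$, so $a\ne0$. Condition on $(f,S)$, and use \eqref{eq:astar} with noise level $S/|a|$ and the function $y\mapsto\sgn(a)f(ay)$. After an integration by parts in $z$,
\[
S\,\E\big[\xi_i^1f(Y)/a-f'(Y)\,\big|\,f,S\big]\le\sqrt{\a^*}\ \E\big[f(Y)^2\,\big|\,f,S\big]^{1/2},
\]
which is trivial if $S=0$. Multiply by $S$ and take expectations. By the Cauchy--Schwarz inequality and \eqref{eq:cav}, the right side becomes at most $s\sqrt{\a^*q}+o(1)$. The left side becomes
\[
\E\Big[|\bar u|^2\big(\xi_i^1\bar\s_i/a-\E[\Var(\s_i)\mid\F]\big)\Big]+o(1).
\]
This expectation does not depend on $i$. Averaging over $i$, we see from \eqref{eq:lim} and \eqref{eq:susc} that it tends to $Ds^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:II}]
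Let $\partial_{i\mu}$ be the derivative in $G_{i\mu}$, and put
\[
\zeta_\mu=\frac1N\sum_i\big(G_{i\mu}\bar\s_i-\partial_{i\mu}\bar\s_i\big).
\]
One Gaussian integration by parts, followed by \eqref{eq:centre} and \eqref{eq:susc}, gives
\[
\E\,\zeta\cdot\bar u=\frac1N\sum_{i,\mu}\E\,\bar\s_i\,\partial_{i\mu}\bar u_\mu=\E\mv{\frac{\bar\s\cdot\s^1}N\;u^1\cdot(u^1-u^2)}\to q\chi_\tau .
\]
Two integrations by parts give
\[
\E|\zeta|^2=\frac n{N^2}\E|\bar\s|^2+\frac1{N^2}\sum_{i,j,\mu}\E\,\partial_{j\mu}\bar\s_i\,\partial_{i\mu}\bar\s_j\le\a q+o(1)+\frac1{N^2}\sum_{i,j,\mu}\E(\partial_{j\mu}\bar\s_i)^2 .
\]
Here $\partial_{j\mu}\bar\s_i=\E[\langle(\s_i^1-\s_i^2)\s_j^1u_\mu^1\rangle\mid\F]$. Let the replicas $(3,4)$ be a conditionally independent copy of the pair $(1,2)$ given $\F$. The last term is then the mean of
\[
\frac{(\s^1-\s^2)\cdot(\s^3-\s^4)}N\ \frac{\s^1\cdot\s^3}N\ u^1\cdot u^3 .
\]
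The first factor is a sum of four terms $\pm(\s^\ell-\bar\s)\cdot(\s^{\ell'}-\bar\s)/N$ with $\ell\le2<\ell'$. It tends to zero by Lemma \ref{lem:centre}, and the other factors are bounded. The Cauchy--Schwarz inequality for $\E\,\zeta\cdot\bar u$ now gives \eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:III}]
The vector field $\mathcal L=w_1\,\eta''\cdot\nabla_u-(\eta''\cdot u)\,\partial_{w_1}$ generates rotations, which preserve the restriction of $\nu_N^0$ to a ball. Let $H$ be the full exponent, including $\sum_\mu\omega(\sqrt Nw_\mu)$. It is Lipschitz along the orbits, so $\mv{\mathcal LH}=0$. The contribution of $V$ is exponentially small by \eqref{eq:confined}. If $b$ denotes the total field acting on $u$ in \eqref{eq:pert}, we get
\[
\E\mv{w_1\,\eta''\cdot\big(G^{T}\s+\sqrt N\omega'(\sqrt Nu)+b\big)}=\E\mv{(\eta''\cdot u)\big(Nm+\sqrt N\omega'(\sqrt Nw_1)+x_4c_*^2\big)}+o(1),
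\]
where $\omega'$ acts coordinatewise. Divide by $Nx_2c_*$. By \eqref{eq:lim}, the right side tends to $\chi_\tau m_\infty$.

In the first term on the left we integrate by parts in $G$. It becomes
\[
\E\mv{w_1^1\Big(\frac{|\s^1|^2}N\,\frac{\eta''\cdot u^1}{x_2c_*}-\frac{\s^1\cdot\s^2}N\,\frac{\eta''\cdot u^2}{x_2c_*}\Big)}\to a\chi_\s\chi_\tau .
\]
In the second we integrate by parts in $\eta''$. Since $|\omega'(\sqrt Nu)|\le C\sqrt N$, it becomes
\[
\frac1{\sqrt N}\E\mv{w_1^1\,\omega'(\sqrt Nu^1)\cdot(u^1-u^2)}=\frac a{\sqrt N}\sum_\mu\E\Cov\big(\omega'(\sqrt Nu_\mu),u_\mu\big)+o(1).
\]
The covariances are non-negative because $\omega$ is convex. So this term tends to $aB$ for some $B\ge0$. The third term tends to $a\a$, because $\eta''\cdot b/(Nx_2c_*)\to\a$ in $L^2$. Thus $\chi_\tau m_\infty=a(\chi_\s\chi_\tau+B+\a)$, that is, $D\chi_\tau=\a+B$.
\end{proof}

\section{Transition to retrieval II: below the threshold}\label{sec:lower}

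Now let $0<\a<\a^*$. In this section $n=p-1$ and $u=(w_\mu)_{\mu\ge2}$, and the letters $f,s,q$ are defined anew.

\subsection{Choice of the units}

A nearly optimal $f$ in \eqref{eq:astar} may describe a state that is unstable to RSB. The next lemma shows that this can always be repaired by smoothing $f$ and lowering the noise.

\begin{lemma}\label{lem:f}
There are $s>0$ and a function $f$ such that, with $Y=\xi+sz$ and $q=\E f(Y)^2$,
\begin{equation}\label{eq:f}
\E\,\xi f(Y)=1,\qquad\E(s\xi-z)f(Y)>\sqrt{\a q},\qquad s^2\,\E f'(Y)^2<q .
\end{equation}
Here $f$ is the convolution of a centred Gaussian density with a non-decreasing function $f_0$ which is constant near $-\infty$ and near $+\infty$. If $\xi\sim\mathcal D(\Omega)$, one can take $f_0$ Lipschitz, odd, and concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Take $(s_0,f_0)$ whose ratio in \eqref{eq:astar} exceeds $\sqrt\a$. By dominated convergence we may freeze $f_0$ outside a large interval. For $\mathcal D(\Omega)$ we take the optimiser found in Section \ref{ss:bool}, which has the stated shape.

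For $0\le t\le s_0^2$ let $f_t(y)=\E f_0(y+\sqrt{s_0^2-t}\,z)$, and let $Y_t=\xi+B_t$, with $B$ an independent Brownian motion. Both $f_t(Y_t)$ and $f_t'(Y_t)$ are martingales for $t<s_0^2$. Hence $\Gamma=\E[\xi f_t(Y_t)-f'_t(Y_t)]$ is constant, and the numerator in \eqref{eq:astar} for the pair $(\sqrt t,f_t)$ is $\sqrt t\,\Gamma$. By continuity this also holds at $t=s_0^2$, so $\Gamma>0$.

The function $q(t)=\E f_t(Y_t)^2$ is continuous and at least $\Gamma^2$. By It\^o's formula, $q'(t)=\E f_t'(Y_t)^2$. The squared ratio $t\Gamma^2/q(t)$ vanishes at $0$ and exceeds $\a$ at $s_0^2$. Apply the mean value theorem after its last passage through $\a$. We find $t\in(0,s_0^2)$ at which it exceeds $\a$ and has positive derivative, that is, $tq'(t)<q(t)$. Take $s=\sqrt t$, and for $f$ the positive multiple of $f_t$ with $\E\,\xi f(Y)=1$.
\end{proof}

The last inequality in \eqref{eq:f} is the de Almeida--Thouless stability condition. The derivative $f'$ is positive and has Gaussian decay. Let $I$ be the closure of the range of $f$, let $\Theta(y)=\int_0^yf$, and let $\Theta^*$ be the Legendre transform of $\Theta$. Since $\Theta^*(f(y))=\int_0^yxf'(x)dx$, the function $\Theta^*$ is continuous on $I$. Our visible prior is
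\begin{equation}\label{eq:prior}
P(d\s)\propto e^{-\b W(\s)}\mathbf 1_I(\s)\,d\s,\qquad W(\s)=\Theta^*(\s)+\frac\kappa2\s^2,\qquad\kappa=s\sqrt{\a/q}.
\end{equation}
The quadratic term cancels the Onsager reaction. The hidden layer is either uniform on the sphere $|w|^2=1+s^2$, or standard Gaussian in $\tau$. In both cases $\G$ has density proportional to $e^{\b N\mathcal E}$ with respect to the flat measure, where
\[
\mathcal E(\s,w)=\frac1N\sum_{i,\mu}\xi_i^\mu\s_iw_\mu-\frac1N\sum_iW(\s_i)-\frac{|w|^2}2 .
\]

\subsection{Zero temperature estimates}

Until Section \ref{ss:back}, the patterns $\mu\ge2$ are replaced by a Gaussian matrix $G$. Define
\[
F(a,\rho)=\E\,\Theta(a\xi+\rho z)+\frac{\a\rho^2}{2\kappa},\qquad U(a,\rho)=F(a,\rho)-\frac{a^2+\rho^2}2,\qquad U_*=U(1,s).
\]

\begin{lemma}\label{lem:gs}
For each $R$, w.h.p.\ and uniformly over $\s\in I^N$ and $|w|\le R$,
\begin{equation}\label{eq:up}
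\mathcal E\le U(w_1,|u|)+o(1),\qquad\mathcal E\le w_1m+F(0,|u|)-\frac{|w|^2}2+o(1).
\end{equation}
Moreover, w.h.p.\ there is a configuration with $w_1=1$, $|u|=s$ and $\mathcal E\ge U_*-o(1)$.
\end{lemma}

\begin{proof}
Fix $w_1=a$ and $|u|=\rho$, and let $g_0,g,g'$ be independent standard Gaussians in $\R,\R^N,\R^n$. Consider the processes
\[
\s\cdot Gu+\rho|\s|g_0\qquad\text{and}\qquad\rho\,g\cdot\s+|\s|\,g'\cdot u .
\]
The covariance of the first minus that of the second is $(\s\cdot\tilde\s-|\s||\tilde\s|)(u\cdot\tilde u-\rho^2)\ge0$, and it vanishes on the diagonal. Slepian's inequality applies, and the term with $g_0$ can be dropped by Jensen's inequality. Now use
\[
|\s|\,g'\cdot u\le\frac\kappa2|\s|^2+\frac{\rho^2|g'|^2}{2\kappa}
\]
and maximise over each $\s_i$ separately. This gives $\E\max\mathcal E\le U(a,\rho)+o(1)$.

The maximum has variance $O(1/N)$, by the Poincar\'e inequality in $G$ and the Efron--Stein inequality in $\xi^1$. W.h.p.\ it is $C$-Lipschitz in $(a,\rho)$. A finite net gives the first bound in \eqref{eq:up}. The second is the first one at $w_1=0$.

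For the last assertion, take $x^0\in\R^n$ with equal entries and $|x^0|^2=Ns^2$, and put $\s^{(-1)}=0$. Iterate
\begin{gather*}
y^t=\frac{Gx^t}{\sqrt N}-\frac{\kappa n}{\a N}\s^{(t-1)},\qquad\s^{(t)}=f(\xi^1+y^t),\\
x^{t+1}=\frac\kappa\a\Big(\frac{G^T\s^{(t)}}{\sqrt N}-\frac1N\sum_if'(\xi_i^1+y_i^t)\,x^t\Big).
\end{gather*}
This is the recursion (3.3) of Bayati and Montanari \cite{bm}, with Lipschitz non-linearities. Their state evolution theorem \cite[Theorem 2 and Lemma 1(b),(c)]{bm} says the following for each fixed $t\ge1$. Almost surely $|x^t|^2/N\to s^2$, and empirical averages of pseudo-Lipschitz functions of $(\xi_i^1,y_i^{t-1},y_i^t)$ converge to expectations over $(\xi,sz,sz')$. Here $(z,z')$ is a Gaussian pair with standard marginals, independent of $\xi$, whose correlation $r_t$ satisfies
\[
r_{t+1}=\Psi(r_t):=q^{-1}\,\E f(\xi+sz)f(\xi+sz').
\]
By the Hermite expansion, $\Psi$ is a power series with non-negative coefficients. It has $\Psi(1)=1$ and $\Psi'(1)=s^2\E f'(Y)^2/q<1$. Since $1-r^j\le j(1-r)$ on $[-1,1]$, we get $1-r_{t+1}\le\Psi'(1)(1-r_t)$. Thus $r_t\to1$.

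At $\s=\s^{(t)}$, $w_1=1$ and $u=x^t/\sqrt N$, we have $Gu=y^t+(\kappa+o(1))\s^{(t-1)}$. Therefore
\[
\mathcal E+\frac{|w|^2}2\to\E\,\Theta(Y)+\kappa q\Big(r_{t+1}-\frac12\Big).
\]
As $t\to\infty$ this tends to $F(1,s)$, because $\kappa q=\a s^2/\kappa$. Rescaling $u$ to have norm exactly $s$ changes $\mathcal E$ by $o(1)$.
\end{proof}

\subsection{The barrier}

For $R_1$ large, $s'>s$ close to $s$ and $\iota>0$ small, chosen in this order, set
\begin{align*}
\mathcal A&=\{m\ge\iota,\ |w_1|\le R_1,\ |u|\le s'\},\\
\mathcal W&=\{m\ge0,\ |w_1|\le R_1+1,\ |u|\le s'+\iota\}\setminus\mathcal A,\\
\mathcal N&=\{w_1m\le(R_1+1)\iota,\ |w_1|\le R_1+1,\ |u|\le s'+\iota\}.
\end{align*}
These sets lie in a ball $|w|\le R$. We claim that for some $\gamma>0$, w.h.p.,
\begin{equation}\label{eq:wall}
\mathcal E\le U_*-3\gamma\qquad\text{on }\mathcal W\cup\mathcal N,
\end{equation}
within the support of the prior. On $\mathcal W\setminus\mathcal N$ we have $w_1>0$, and either $w_1>R_1$ or $|u|>s'$. The source of the barrier is the inequality
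\begin{equation}\label{eq:slope}
\partial_\rho U(1,s)=\sqrt{\a q}-\E(s\xi-z)f(Y)<0,\qquad\text{together with}\quad\partial_aU(1,s)=0 .
\end{equation}
Both follow from \eqref{eq:f}.

\smallskip
\emph{Spherical hidden layer.} The function $F(0,\rho)$ is non-decreasing in $\rho\ge0$. Since $\Theta$ is strictly convex and $\E\xi=0$, we have $F(0,s)<F(1,s)$. So the second bound in \eqref{eq:up} gives \eqref{eq:wall} on $\mathcal N$. The case $w_1>R_1$ does not occur. By \eqref{eq:slope}, $U(\sqrt{1+s^2-\rho^2},\rho)<U_*$ for $\rho$ slightly above $s$. The first bound in \eqref{eq:up} thus covers the rest of $\mathcal W$.

\smallskip
\emph{Gaussian hidden layer, $\xi\sim\mathcal D(\Omega)$.} Here $f_0'$ is a mixture of indicators of symmetric intervals. Put $\psi(y)=\E f(y+sz)$. Then $f$ and $\psi$ are odd, and $f'$ and $\psi'$ decrease strictly in $|y|$. Hence $\psi(y)/y$ decreases strictly in $|y|$. In
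\[
\partial_aU(a,s)=a\Big(\E\Big[\xi^2\,\frac{\psi(a\xi)}{a\xi}\Big]-1\Big),
\]
the bracket therefore decreases strictly in $|a|$, and it vanishes at $|a|=1$. It follows that $a=\pm1$ are the only maximisers of the even function $U(\cdot,s)$, and that $\psi'(0)>1$.

Also $U\to-\infty$ as $|a|\to\infty$, uniformly for bounded $\rho$, which settles the case $w_1>R_1$. By \eqref{eq:slope} and compactness, $\max_aU(a,\rho)<U_*$ for $\rho$ slightly above $s$. This proves \eqref{eq:wall} on $\mathcal W\setminus\mathcal N$. Finally, for $\rho\le s$,
\[
\partial_\rho U(0,\rho)=\rho\big(\E f'(\rho z)+\a/\kappa-1\big)\ge\rho\,(\psi'(0)-1)\ge0 .
\]
Thus $U(0,\rho)\le U(0,s)<U_*$ for $\rho\le s$. By continuity, the second bound in \eqref{eq:up} covers $\mathcal N$.

\smallskip
We now fix the temperature. By Lemma \ref{lem:gs}, w.h.p.\ there is a point $(\s^*,w^*)$ with $w^*_1=1$, $|u^*|=s$ and $\mathcal E\ge U_*-\gamma/2$. For a small constant $\iota'$, we have $\mathcal E\ge U_*-\gamma$ on the set
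\[
\{\|\s-\s^*\|_\infty\le\iota',\ |w-w^*|\le\iota'\}.
\]
This set avoids $\mathcal N$ by \eqref{eq:wall}, so it lies in $\mathcal A$. It fills a fraction at least $e^{-CN}$ of the flat measure of $\{|w|\le R\}$, with $C$ independent of $\b$. Write $Z(\mathcal S)$ and $Z_1(\mathcal S)$ for the partition functions restricted to a set $\mathcal S$, with the true and the Gaussian patterns respectively. For $\b$ large and fixed we obtain, w.h.p.,
\begin{equation}\label{eq:gausswell}
Z_1(\mathcal W)\le e^{-N}Z_1(\mathcal A),\qquad Z_1(\mathcal A)\ge e^{-C_\b N}.
\end{equation}

\subsection{Return to the true patterns}\label{ss:back}

We must still prevent a second pattern from condensing. A small condensation gains an amount cubic in its size, and loses an entropy quadratic in it.

\begin{lemma}\label{lem:transfer}
There are $\delta,c>0$ such that, for $\mathcal S\in\{\mathcal A,\mathcal W\}$, w.h.p.,
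\begin{gather*}
Z(\mathcal S,\|u\|_\infty\le\delta)\ge e^{-o(N)}Z_1(\mathcal S),\qquad Z(\mathcal S,\|u\|_\infty\le2\delta)\le e^{o(N)}Z_1(\mathcal S),\\
Z(\mathcal S,\delta\le\|u\|_\infty\le2\delta)\le e^{-cN}Z_1(\mathcal S).
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $\xi^1$. We may assume that $\mathcal S$ has positive prior measure. We use Lemma \ref{lem:basic} with $k=1$ and spins $\b\s$. Under the averaged Gibbs measure of $Z_1(\mathcal S)$, the direction $v=u/|u|$ is uniform on the sphere. So w.h.p.\ the set $\{\|u\|_\infty\le N^{-1/4}\}$ carries at least half of $Z_1(\mathcal S)$. On this set $T=o(1)$, and the first bound follows from \eqref{eq:conc} and \eqref{eq:lind}.

Let $\Xi$ be the sum of the $\ell=\lceil R^2\sqrt N\rceil$ largest $v_\mu^2$. The sum over a fixed set of $\ell$ indices is a Beta variable $B$ with parameters $\ell/2$ and $(n-\ell)/2$. It satisfies $\E e^{nB/3}\le\E(1-B)^{-n/3}=e^{o(N)}$. There are $e^{o(N)}$ such sets, so $\E e^{n\Xi/3}=e^{o(N)}$.

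At most $\ell$ coordinates of $u$ exceed $N^{-1/4}$ in modulus. Hence $T\le o(1)+2\delta R^2\Xi$ when $\|u\|_\infty\le2\delta$. For $\delta$ small this gives $C_0NT\le n\Xi/6+o(N)$. If moreover $\|u\|_\infty\ge\delta'$, then $\Xi\ge\delta'^2/R^2$. Therefore, in the Gaussian model,
\[
\E\mv{e^{C_0NT}\mathbf 1\{\delta'\le\|u\|_\infty\le2\delta\}}\le\exp\Big(-\frac{n\delta'^2}{6R^2}+o(N)\Big).
\]
Take $\delta'=0$ and $\delta'=\delta$, and apply Markov's inequality, \eqref{eq:conc} and \eqref{eq:lind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii),(iii)]
W.h.p.\ $|m|\le R_2:=2\max_{\s\in I}|\s|$ for all configurations. Let $O$ be the compact set of values of $\theta$ described by $\mathcal A$, $m\le R_2$ and $\|u\|_\infty\le\delta$. For small $\e$, the shell $\{0<\dist(\theta,O)\le\e\}$ is contained in
\[
\big(\mathcal W\cap\{\|u\|_\infty\le2\delta\}\big)\cup\big(\mathcal A\cap\{\delta\le\|u\|_\infty\le2\delta\}\big).
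\]
By the bound on the operator norm, the full partition function is at most $e^{CN}$. So \eqref{eq:gausswell} and Lemma \ref{lem:transfer} show that $O$ is a retrieval $\e$-well w.h.p., for some $\e<\iota$.

To improve the probability, use the penalties \eqref{eq:V}. By \eqref{eq:VV} and \eqref{eq:conc}, outside an event of probability $e^{-cN}$,
\[
Z(V')\le e^{-\e N/2}Z(V),\qquad Z(V)\ge e^{-CN}.
\]
Moreover $Z(V)\le Z(d\le\e/4)+Z(V')$ and $Z(\e/4<d\le\e/2)\le Z(V')$. Hence $\{d\le\e/4\}$ is a retrieval $\e'$-well for some $\e'>0$, with probability at least $1-e^{-c'N}$.
\end{proof}

\section{Dependence on the pattern distribution}\label{sec:patterns}

We prove Theorem \ref{th:prop}. This section uses only the definition \eqref{eq:astar}.

\subsection{General and sparse patterns}

Let $Y=\xi+sz$. For non-decreasing $f$ we have $\E zf(Y)\ge0$. So the ratio in \eqref{eq:astar} is at most $s\,(\E\,\E[\xi|Y]^2)^{1/2}$. By \eqref{eq:xi} and the entropy inequality, $\E[\xi|Y]^2$ is at most $2v_\xi$ times the relative entropy of the posterior law of $\xi$ with respect to its prior. The mean of this entropy is the mutual information of a Gaussian channel, which is at most $1/(2s^2)$. Thus $\a^*\le v_\xi$.

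The variable $s\xi-z$ is centred and uncorrelated with $Y$. If $\xi$ is Gaussian it is independent of $Y$, so $\a^*=0$. Conversely, let $\a^*=0$. Testing $f(y)=y\pm\psi(y)$ with $|\psi'|\le1$ shows that $\E(s\xi-z)\psi(Y)=0$ for every Lipschitz $\psi$. With $\psi(y)=e^{ity}$ this reads $\E\,\xi e^{it\xi}=it\,\E e^{it\xi}$, whence $\E e^{it\xi}=e^{-t^2/2}$. This proves (a).

For the standardised Bernoulli law, the Kearns--Saul inequality \cite{bk} states that \eqref{eq:xi} holds with
\[
v_\xi=\frac{1-2\pi}{2\pi(1-\pi)\ln((1-\pi)/\pi)}.
\]
This gives the upper bound in (d). For the lower bound fix $\e>0$, and let $s^{-2}=2(1+2\e)\pi|\ln\pi|$. Let $f(y)$ be the indicator of $y>\min\xi+s\sqrt{2(1+\e)|\ln\pi|}$. At the lower value of $\xi$, we have $f(Y)=1$ with probability at most $\pi^{1+\e}$. At the upper value, this probability tends to one. So $\E f^2\sim\pi$ and $\E\,\xi f\sim\sqrt\pi$, while $\E zf\le\sqrt{\E f^2}$. The ratio is at least $s(1-o(1))-1$, and (d) follows.

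\subsection{Boolean and softened Boolean patterns}\label{ss:bool}

Let $\xi=\pm1$, put $x=1/s$, and rescale the field to $Y=x\xi+z$. Then
\[
h(y):=\E[\xi/x-z\mid Y=y]=(x+1/x)\tanh(xy)-y .
\]
This function is odd and strictly concave on $[0,\infty)$. Its maximum there is at $y_0=\operatorname{arsinh}(x)/x\le1$. Also $\E\,h(Y)\sgn Y=A(x)>0$. By the intermediate value theorem, there is $b\in(0,y_0)$ with $\E[h(Y)-h(b);Y>b]=0$. Define
\begin{equation}\label{eq:opt}
f(y)=h(y)\ \text{ for }|y|\le b,\qquad f(y)=h(b)\sgn y\ \text{ for }|y|>b .
\end{equation}

On each of the half-lines $y>b$ and $y<-b$, the difference $h-f$ has mean zero and changes sign once, from positive to negative. Hence $\E(h-f)g\le0$ for every non-decreasing $g$, with equality for $g=f$ and $g=\sgn$. So $f$ attains the inner supremum in \eqref{eq:astar}, and $\E|f|=A(x)$. We obtain
\begin{equation}\label{eq:boolean}
\a^*=\sup_{x>0}\E f(Y)^2=\sup_{x>0}\Big(A(x)^2+\E\big(|f(Y)|-A(x)\big)^2\Big).
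\end{equation}
Since $|f|$ is not constant, $\a^*>\a_{\rm AGS}$. The upper bound in (c) is checked in Appendix \ref{app:B}.

Finally, take any $\xi$ and soften it to $\xi'=\delta\xi+\sqrt{1-\delta^2}\,g$, with $0<\delta<1$. Write $\xi'+sz=\delta(\xi+s'z')$, where $\delta^2s'^2=1-\delta^2+s^2$ and $z'$ is standard Gaussian. Gaussian conditioning gives
\[
\E[s\xi'-z\mid\xi,z']=\frac{s\delta}{s'}\,(s'\xi-z'),\qquad\frac{s\delta}{s'}\le\delta^2 .
\]
Thus $\a^*(\xi')\le\delta^4\a^*(\xi)$, which together with (a) proves (b). The identity also shows that for $\mathcal D(\Omega)$ with $\Omega<1$, the inner supremum is attained at a dilation of \eqref{eq:opt}. That function is Lipschitz, odd, concave on $[0,\infty)$ and eventually constant, as required in Lemma \ref{lem:f}.

\section{Conclusions and outlooks}

We have found the exact limit of retrieval for machines of Hopfield type, for every standardised sub-Gaussian law of the patterns. The optimum over all priors has a much simpler description than the thermodynamics of a single model, for two reasons. Whatever the structure of the states, their centre responds monotonically to a Gaussian field, so it obeys the same bound as an RS solution. Conversely, any monotone response can be smoothed into a stable one with an arbitrarily small loss of capacity.

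Several questions remain. The prior \eqref{eq:prior} and the temperature are tuned to the load and to the pattern law, and we do not compute the capacity of a prescribed machine. Outside the family $\mathcal D(\Omega)$ our construction uses a spherical hidden layer, and we do not know whether Gaussian hidden units always suffice. The upper bound does not cover visible priors with Gaussian tails, such as the soft spins of \cite{bgst}, for which visible units can condense as well. Nor does it cover sparse or heavy-tailed hidden priors, which violate (H) and are expected to behave differently \cite{tm,gen}.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:A}

Let $Z^{(i)}$ and $\mv\cdot_i$ refer to the system whose $i$-th row $\xi_i$ is set to zero. Then $Z_k/Z^{(i)}=\mv{e^\Delta}_i$, with $|\Delta|\le L|\xi_i\cdot w|+KL|\xi_i^1|$. Averaging over the $i$-th row alone, and using Jensen's inequality and \eqref{eq:xi}, we get
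\[
\E_i\,e^{|\ln Z_k-\ln Z^{(i)}|}\le\E_i\mv{e^{|\Delta|}}_i\le C.
\]
The martingale differences of $\ln Z_k$ along the rows thus have bounded conditional exponential moments. Bernstein's inequality gives \eqref{eq:conc}.

For \eqref{eq:lind}, use the entries $\sqrt t\,\xi_i^\mu+\sqrt{1-t}\,G_{i\mu}$ for $\mu>k$, and the measure $e^{\pm(1-t)C_0NT}\Pi$. The derivative in $t$ of the expected logarithm is
\begin{equation}\label{eq:der}
\frac12\sum_{i}\sum_{\mu>k}\E\Big[\Big(\frac{\xi_i^\mu}{\sqrt t}-\frac{G_{i\mu}}{\sqrt{1-t}}\Big)\mv{\s_iw_\mu}\Big]\mp C_0N\,\E\mv T .
\end{equation}
Regard $\mv{\s_iw_\mu}$ as a function $\phi$ of the entry $(i,\mu)$. Then $\phi''$ is a third cumulant, so $|\phi''|\le8L^3\mv{|w_\mu|^3}$. Changing the entry by $y$ changes the Gibbs average of a non-negative function by a factor of at most $e^{2LR|y|}$.

We integrate by parts in $G_{i\mu}$, and expand $\phi$ and $\phi'$ around $\xi_i^\mu=0$. The leading terms cancel. Writing $\mv\cdot^\circ$ for the Gibbs average at $\xi_i^\mu=0$, the $(i,\mu)$ term is bounded in modulus by
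\[
C\,\E\big[(|\xi|+|\xi|^3)e^{2LR|\xi|}\big]\;\E\mv{|w_\mu|^3}^\circ\le C'\,\E\mv{|w_\mu|^3}.
\]
The double sum in \eqref{eq:der} is therefore at most $C'N\E\mv T$ in modulus. For $C_0\ge C'$ the derivative has sign $\mp$, which gives \eqref{eq:lind}.

For the conditional statement, absorb the factor $e^{Nw_1m}$ into $\Pi$ and run the same argument with the remaining patterns.

\section{The Boolean threshold}\label{app:B}

We bound \eqref{eq:boolean}. Put $c=h(b)$ and $\lambda=b\,\varphi(x)\cosh(xb)$. On $[-b,b]$ the density of $Y$ is at most $\lambda/b$, and $|f(y)|\ge c|y|/b$ by concavity. Hence $c-A=\E(c-|f|)\le c\lambda$ and $\E(c-|f|)^2\le\frac23c^2\lambda$. Using also $\E f^2\le cA$, we find
\begin{equation}\label{eq:B}
c\le\frac A{1-\lambda},\qquad\E f^2\le\frac{A^2}{1-\lambda},\qquad\E f^2\le A^2\Big(1+\frac{2\lambda}{3(1-\lambda)^2}\Big).
\end{equation}

Since $b\le y_0\le1$, we have $\lambda\le\varphi(x)\sqrt{1+x^2}$, which decreases in $x$. So $\lambda\le0.4$ always, and $\lambda\le0.29$ for $x\ge1.3$.

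This bound can be improved step by step. If $h(t)>c$ for some $t\in(0,1]$, then $b<t$ and $\lambda\le t\,\varphi(x)\cosh(xt)$. The last expression decreases in $x$, while $h(t)$ increases in $x\ge1$. Using $A\le0.3714$ and the first bound in \eqref{eq:B}, we obtain in turn the rows of the following table.
\[
\begin{array}{c|c|c|c|c}
x\ge&c\le&t&h(t)\ge&\lambda\le\\\hline
1.3&0.524&0.37&0.55&0.071\\
1.8&0.400&0.13&0.41&0.0106\\
2&0.376&0.10&0.39&0.0056
\end{array}
\]

The function $x^2A'(x)$ vanishes at $0$, has derivative $2\varphi(x)x^2(2-x^2)$, and is positive at $x=2$. So $A$ increases on $(0,2]$. Its values satisfy $A(1.3)<0.278$, $A(1.8)<0.3578$ and $A(2)<0.3693$. The second bound in \eqref{eq:B} then gives $\E f^2<0.138$ on each of $(0,1.3]$, $[1.3,1.8]$ and $[1.8,2]$. For $x\ge2$, the third bound and \eqref{eq:ags} give
\[
\E f^2\le0.13791\times1.0038<0.1385 .
\]

\end{document}
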